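\documentclass[10pt,twoside]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\Omt}{\widetilde{\Omega}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\alg}[1]{\textsc{#1}}

\begin{document}

\begin{center}
{\bf\LARGE Best of many worlds in small space:\\[3pt] Online model selection with the memory of the true model}

\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We give an online predictor whose memory, as well as its regret, adapts to a context tree of unknown complexity. On every individual sequence of length $T$, its regret to any tree expert with $S$ leaves is $\Ot(\sqrt{ST})$. On data generated by a tree with $S$ leaves, it uses only $\Ot(S)$ bits, and if that tree has depth $d$ and margin $\gamma$, its regret is $\Ot(2^d/\gamma)$. It is told none of $S$, $d$ and $\gamma$, nor whether the data are stochastic. Up to factors polynomial in $\log T$ and the context length, it therefore matches a learner that knows the model order in regret, memory and running time at once. We also determine the optimal regret under a fixed budget of $M\ge S$ bits. For logarithmic loss it is $\widetilde\Theta(S+S\min\{\sqrt{T/M},2^d/M\})$, whereas deterministic learners can be forced to pay $\Omt(ST/M)$.
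\end{abstract}

\section{Introduction}

In online prediction with \emph{tree experts}, a learner sees a $D$-bit context, predicts a binary outcome, and competes with rules that read only a suffix of the context. Muthukumar, Ray, Sahai and Bartlett~\cite{MRSB} asked for one learner that performs as if it had been told both whether the data are stochastic and the order $d$ of the right model. Their algorithm has regret $\Oh(2^d\sqrt T)$ on every sequence, and a horizon-free regret scaling as $2^{2d}$ on data of order $d$.

Knowing the model has a second benefit. The informed learner stores $2^d$ counters, while the algorithm of~\cite{MRSB} stores $2^D$. Context tree weighting~\cite{WST} and its relatives store every context that has occurred, which can take memory linear in $T$ even when the outcomes are coin flips. This looks like the cost of robustness, since a learner that promises low regret to large trees seems obliged to collect the statistics of large trees. We show that it has no such obligation.

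\paragraph{Our contributions}
Throughout, $\Ot$ hides factors polynomial in $D$ and $\log T$. Note that $D$ is the logarithm of the number of contexts. The formal version of the following statement is Theorem~\ref{thm:main}.

\medskip\noindent\textbf{Main theorem (informal):}
\textit{One algorithm, running in $\Ot(1)$ amortized time per round, has regret $\Ot(\sqrt{ST})$ to trees with $S$ leaves, for every $S$ and on every sequence. If the data come from a tree with $S$ leaves, depth $d$ and margin $\gamma$, then with high probability it uses $\Ot(S)$ bits and has regret $\Ot(2^d/\gamma)$.}
\medskip

For logarithmic loss we obtain redundancy $\Ot(2^d)$ against every order $d$ on every sequence, with the same memory guarantee. On memoryless data, these predictors stay protected against all tree experts while using $\Ot(1)$ bits.

The proof goes through the memory--regret tradeoff for a fixed budget, which we determine for both losses (Theorems~\ref{thm:budget} and~\ref{thm:lower}). In particular, the redundancy of context tree weighting cannot be attained with substantially sublinear memory (Corollary~\ref{cor:ctw}), and the optimal tradeoff requires randomization (Theorem~\ref{thm:det}).

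\paragraph{Related work}
With unrestricted memory, the regret rates are well understood. Efficient mixtures over trees go back to~\cite{WST,HS}. Second-order algorithms with priors~\cite{LS,KvE} give $\Ot(\sqrt{ST})$ together with fast stochastic rates~\cite{KGvE}. Our contribution concerns the memory with which such rates can be achieved. Earlier methods save memory by growing the tree with the data~\cite{ZM} or with the number of mistakes~\cite{DSS}, and on noisy data the number of mistakes is linear in $T$. Gagie~\cite{Gagie} gives a memory--redundancy tradeoff for one-pass compression with a preset budget and complete Markov models.

For $n$ unstructured experts and $M$ bits, the optimal regret is $\widetilde\Theta(\sqrt{nT/M})$~\cite{SWXZ,PZ,PR}. There are exponentially many trees with $S$ leaves, so this bound is of little use here. Peng and Rubinstein~\cite{PR} name structured expert classes as an open direction. We know of no earlier algorithm with regret $\Ot(\sqrt{ST})$ to trees of unknown shape in $\Ot(S)$ bits, even when $S$ is given.

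Several of our ingredients have precedents. Our probes combine the asymmetric Prod update of~\cite{SNL} with the restarts of sequential change detection. Holding on to sampled items is the idea of~\cite{EV}, and tests of geometrically increasing length appear in streaming bandits~\cite{AW}. Repeated improvement of a baseline is used in~\cite{PZ,PR,Few}. Restarting when a randomized side experiment beats the main learner is familiar from nonstationary bandits~\cite{WL,Zhang}. Our stochastic lower bound adapts Shamir's hide-and-seek argument~\cite{Shamir}. The main new steps are the ladder analysis of Lemma~\ref{lem:ladder} and its use as a test of model size.

\section{Problem statement}

In round $t=1,\dots,T$ the learner sees $X_t\in\{0,1\}^D$, outputs $p_t\in[0,1]$, and then sees $Y_t\in\{0,1\}$. The loss is either the expected $0$--$1$ loss $\ell(p,y)=|p-y|$ or the logarithmic loss $\ell(p,y)=-y\ln p-(1-y)\ln(1-p)$. The learner may use fresh random bits, and the data do not depend on them. Its \emph{memory} is the number of bits it keeps between rounds.

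A \emph{node} of depth $h$ is a string $v\in\{0,1\}^h$. Round $t$ \emph{belongs to} $v$ if $X_t(h)=v$, where $X_t(h)$ denotes the last $h$ bits of $X_t$. A \emph{tree expert} $f$ is a set of nodes, called leaves, that contains exactly one suffix of every context, together with a prediction $\theta_v\in[0,1]$ for each leaf $v$. The regret to $f$ is
\[
R_T(f)=\sum_{t=1}^T\big[\ell(p_t,Y_t)-\ell(f(X_t),Y_t)\big].
\]
The experts of order $d$ in~\cite{MRSB} are the complete trees of depth $d$, for which $S=2^d$.

We assume that $1\le D\le T$ and that $T$ exceeds an absolute constant. We write
\[
J=\lceil\log_2T\rceil+2,\qquad \varepsilon=T^{-10},\qquad \Lambda=\ln(1/\varepsilon).
\]
``With high probability'' means with probability at least $1-T^{-2}$.

\subsection{Adaptive memory and \alg{ContextTreeLadder}$(D)$}

Each component below receives a \emph{base} prediction $p$ and tries to improve it. For logarithmic loss, all predictions stay in $[\frac1{T+2},1-\frac1{T+2}]$. The parameters $N,K_1=\Ot(1)$ are fixed in Appendix~\ref{app:upper}.

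\begin{definition}[Probe]
A probe acts on the rounds of one node. It has a weight $w$, initially $0$, a suggestion $a$ and a \emph{coin value} $u$. For $0$--$1$ loss, $a\in\{0,1\}$ and $u\in\{2,4,\dots,2^J\}$ are fixed and form its \emph{type}. For logarithmic loss there is one type: $u=1$ and $a=(n_1+1)/(n_0+n_1+2)$, where $n_y$ counts the outcomes $y$ seen since its start or its last coin. In each of its rounds, the probe does the following.
\begin{enumerate}
\item It raises $w$ to the least multiple of $\varepsilon$ strictly above $w$, and predicts $(p+wa)/(1+w)$.
\item With $r=\ell(p,Y_t)-\ell(a,Y_t)$, it multiplies $w$ by $1+r/u$ ($0$--$1$ loss) or by $e^r$ (logarithmic loss).
\item If now $w\ge1$, it \emph{earns a coin} and resets $w$ to $0$.
\end{enumerate}
\end{definition}

\begin{definition}[Ladder]
A \emph{bucket} is a set of nodes of a common depth $h$. A ladder acts on the rounds of a bucket. Its \emph{setting} consists of a probe type, a rate $q\in\{2^{-1},\dots,2^{-J}\}$, and a mode, either \emph{traffic} or \emph{uniform}. There are at most $4J^2$ settings. Each of the levels $0,\dots,J-1$ holds at most one \emph{entrant}, which is a node with its own probe. In each round of the bucket:
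\begin{enumerate}
\item With probability $q$, an entrant is born at level $0$ and evicts the occupant. Its node is $X_t(h)$ in traffic mode, and a uniformly random node of the bucket in uniform mode.
\item Each level whose entrant has node $X_t(h)$ proposes its probe's prediction. Every other level proposes $p$. The ladder outputs the average of the $J$ proposals.
\item Each entrant that has now earned $2^j$ coins at its current level $j$ moves to level $j+1$. The moves are simultaneous, and an arrival evicts an occupant that has not moved.
\end{enumerate}
The \emph{earnings} of the ladder are $u$ times the number of coins earned by all its entrants, past and present.
\end{definition}

\begin{definition}[Stack]
Let $M$ be a power of two and $H\subseteq\{0,\dots,D\}$. A \emph{layer} draws, uniformly and independently, a depth $h\in H$, a setting, and a matrix $G\in\mathbb F_2^{\log_2(16M)\times h}$. It runs an independent ladder with that setting on each of the $16M$ buckets $\{v:Gv=b\}$. \alg{Stack}$(H,M)$ consists of $N$ independent layers, each using the output of the previous one as its base.
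\end{definition}

\begin{definition}[Test]
Let $s\le\min\{T,2^h\}$ be a power of two. \alg{Test}$(h,s,\tau)$ has $\lceil1000\Lambda\rceil$ independent copies. A copy draws uniform $G\in\mathbb F_2^{\log_2s\times h}$ and $b\in\mathbb F_2^{\log_2 s}$, and runs one ladder of every setting on the single bucket $\{v:Gv=b\}$. It \emph{fires} once one of these ladders has earnings at least $\tau$. The test raises an \emph{alarm} once at least $1/16$ of the copies have fired. Its predictions are discarded.
\end{definition}

\begin{definition}[The algorithm]
The following two learners work in epochs, starting from $M=1$. After an alarm, the learner concerned erases its state, doubles $M$ and draws fresh randomness. Tests are omitted once $M\ge\min\{T,2^D\}$.
\begin{itemize}
\item \alg{SizeLearner} passes a given base through \alg{Stack}$(\{0,\dots,D\},M)$ and outputs the result. With this output as base, it runs \alg{Test}$\big(h,s,K_1\sqrt{\max\{s,M\}T}/s\big)$ for all $h$ and $s$.
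\item \alg{OrderLearner} uses logarithmic loss. It passes the base $1/2$ through stages $h=0,\dots,D$ in turn. Stage $h$ consists of two successive copies of \alg{Stack}$(\{h\},M)$. With the output of the first copy as base, it runs \alg{Test}$(h,s,K_12^h/s)$ for all $s\ge M$.
\end{itemize}
\alg{ContextTreeLadder}$(D)$ is \alg{SizeLearner} with the output of \alg{OrderLearner} as its base. For $0$--$1$ loss, this base is first rounded to $\{0,1\}$.
\end{definition}

A ladder takes $\Ot(1)$ bits, and a round touches one ladder per layer. A uniform node of the current bucket is $X_t(h)$ plus a uniform element of $\ker G$. The output of a layer is affine in its input, with rational coefficients of $\Oh(J^2)$ bits, so all arithmetic can be done exactly with $\Ot(1)$ bits. An epoch thus needs $\Ot(M)$ bits, $\Ot(M)$ time to initialize, and $\Ot(1)$ time per round.

\subsection{Generative assumptions on data}

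\begin{definition}
The data come from the \emph{tree source} $f^*$ if $f^*$ is a tree expert and $\Pr[Y_t=1\mid X_t,\text{past data}]=f^*(X_t)$ for all $t$. The source has \emph{margin} $\gamma$ if $|2f^*(x)-1|\ge\gamma$ for all $x$. The \emph{Bayes expert} $g$ is $f^*$ for logarithmic loss, and $f^*$ rounded to $\{0,1\}$ for $0$--$1$ loss.
\end{definition}

The contexts may depend arbitrarily on the past data. This covers the i.i.d.\ condition of~\cite{MRSB}, where $\gamma=2\beta^*-1$, as well as variable-order Markov chains.

\section{Main results}

\begin{theorem}\label{thm:main}
For either loss, \alg{ContextTreeLadder}$(D)$ takes $\Ot(1)$ amortized time per round and has the following properties.
\begin{enumerate}
\item For every fixed sequence and every tree expert $f$ with $S$ leaves and depth $d$, with high probability $R_T(f)=\Ot(\sqrt{ST})$. For logarithmic loss, also $R_T(f)=\Ot(2^d)$.
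\item If the data come from a tree source with $S$ leaves, then with high probability the algorithm never uses more than $\Ot(S)$ bits.
\item If the source has depth $d$ and margin $\gamma>0$, then with high probability the $0$--$1$ regret to the best expert of order $d$ in hindsight is $\Ot(2^d/\gamma)$.
\end{enumerate}
\end{theorem}

Memory of order $S$ is needed even if the tree is known. Take $S=2^d$ uniform contexts, each with an independent random bias $(1\pm\gamma)/2$. A state of $S/2$ bits holds on average at most half a bit about each bias, so Fano's inequality forces $0$--$1$ regret $\Omega(\gamma T)$.

The next two theorems describe what a fixed budget can achieve.

\begin{theorem}\label{thm:budget}
\alg{Stack}$(\{0,\dots,D\},M)$ with base $1/2$ uses $\Ot(M)$ bits. For trees with $S\le M$ leaves and depth $d$, each of the following holds with high probability.
\begin{enumerate}
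\item For a fixed sequence and expert $f$, the $0$--$1$ regret is $\Ot(\sqrt{ST})$, and the logarithmic regret is
\[
R_T(f)=\Ot\Big(S+S\min\Big\{\sqrt{T/M},\ 2^d/M\Big\}\Big).
\]
\item For a tree source with margin $\gamma$, the $0$--$1$ regret is
\[
R_T(g)=\Ot\Big(S/\gamma+S\min\Big\{\sqrt{T/M},\ 2^d/(\gamma M)\Big\}\Big).
\]
\end{enumerate}
\end{theorem}

In the lower bounds, $c>0$ is a small absolute constant. The learner may know all parameters and the round number, and its computation is unrestricted.

\begin{theorem}\label{thm:lower}
Let $d\le D$, $0<\gamma\le c/J$ and $4J\le S\le\min\{M,2^d,\gamma^2T\}$, and put
\[
\Phi=S/\gamma+S\min\Big\{\sqrt{T/M},\ 2^d/(\gamma M)\Big\}.
\]
For every learner with $M$ bits, there is an i.i.d.\ tree source with at most $S$ leaves, depth at most $d$ and margin $\gamma$ such that $\EE R_T(g)\ge c\Phi/J^2$ in the case of $0$--$1$ loss, and $\EE R_T(g)\ge c\gamma\Phi/J^2$ in the case of logarithmic loss.
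\end{theorem}

This matches the second display of Theorem~\ref{thm:budget}, and with $\gamma=c/J$ it matches the first. For $M=\Ot(S)$ it gives $\Omt(\min\{\sqrt{ST},2^d/\gamma\})$. In this range of parameters, Theorem~\ref{thm:main} is therefore optimal for its memory on sparse trees too.

\begin{corollary}\label{cor:ctw}
Let $X_t$ consist of the previous $D$ outcomes, with $J^2\le D\le M$ and $J^5\le S\le\min\{M,T/J^3\}$. Every learner with $M$ bits has expected logarithmic regret at least $S\sqrt{T/M}/J^{\Oh(1)}$ on some tree source with at most $S$ leaves. In particular, redundancy $SJ^{\Oh(1)}$ requires $T/J^{\Oh(1)}$ bits.
\end{corollary}

A learner is \emph{deterministic} if its state and $p_t$ are functions of the data, as in~\cite{MRSB,WST,HS}.

\begin{theorem}\label{thm:det}
Let $4J\le S\le M\le\min\{T,2^D\}/1024$. For either loss and every deterministic learner with $M$ bits, there are a sequence and a tree expert $f$ with at most $S$ leaves such that $R_T(f)\ge cST/(MJ)$.
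\end{theorem}

\section{Proof sketch of Theorem~\ref{thm:main}}

The regret to a tree is the sum of the \emph{advantages} of its leaves over the learner. We do not try to identify the leaves with large advantage. We show that if a bucket contains such a node, then a ladder on that bucket gains a $1/\Ot(1)$ fraction of its advantage, from that node or from others. Either the node climbs the ladder and stays, or it is kept out by entrants that have earned enough themselves. Peng and Rubinstein~\cite{PR} point out the obstacle to arguments of this kind: inserting the good expert changes the fate of its competitors. In a ladder, an entrant never affects a younger one, and we can expose the randomness backwards in time.

Hashing separates up to $M$ leaves. A layer then removes a $1/\Ot(1)$ fraction of the regret in expectation, and a stack removes essentially all of it. This gives Theorem~\ref{thm:budget}.

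Now suppose that a tree with $S\gg M$ leaves is ahead by much more than $\sqrt{ST}$. Then for some $s$ there are $s$ leaves of one depth, each with advantage well above $\sqrt{ST}/s$. Collecting these advantages would take $s$ ladders. Noticing them takes only a few, because a random bucket of density $1/s$ contains one of the leaves with constant probability. Conversely, if the data come from a small tree, a random bucket inherits about a $1/s$ share of a small regret, and no ladder can gain much more than that. So the tests detect insufficient memory and otherwise stay silent.

The bound $\Ot(2^d)$ needs more care, because a test at depth $h$ can be misled by true structure deeper than $h$. Such structure lies under fewer than $S$ nodes of depth $h$. \alg{OrderLearner} treats the depths in increasing order, which keeps the regret outside these nodes small, and its tests use buckets sparse enough to miss them.

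\section{Discussion}

\paragraph{Summary of contributions}
For tree experts, adaptation to stochasticity and to the model order is possible within the memory of the true model. Exploiting a large tree takes memory proportional to its size, but finding out that more memory is needed takes $\Ot(1)$ bits.

\paragraph{Future directions}
The hidden powers of $D$ and $\log T$ are large, and our stochastic bound is not horizon-free like that of~\cite{MRSB}. A practical version would have to reduce these factors. Our guarantees are for individual sequences and tree sources. The tradeoff for a randomized learner whose adversary reacts to its past predictions remains open.

\begin{thebibliography}{99}\small
\bibitem{AW} S.~Assadi and C.~Wang. Exploration with limited memory: streaming algorithms for coin tossing, noisy comparisons, and multi-armed bandits. \emph{STOC}, 2020.
\bibitem{DSS} O.~Dekel, S.~Shalev-Shwartz and Y.~Singer. Individual sequence prediction using memory-efficient context trees. \emph{IEEE Trans.\ Inf.\ Theory}, 2009.
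\bibitem{EV} C.~Estan and G.~Varghese. New directions in traffic measurement and accounting. \emph{SIGCOMM}, 2002.
\bibitem{Few} A few experts suffice: near-optimal (private) online learning with limited subscriptions. arXiv:2612.28113, 2026.
\bibitem{Gagie} T.~Gagie. A nearly tight memory-redundancy trade-off for one-pass compression. arXiv:0708.1877, 2007.
\bibitem{HS} D.~Helmbold and R.~Schapire. Predicting nearly as well as the best pruning of a decision tree. \emph{Machine Learning}, 1997.
\bibitem{KGvE} W.~Koolen, P.~Gr\"unwald and T.~van Erven. Combining adversarial guarantees and stochastic fast rates in online learning. \emph{NeurIPS}, 2016.
\bibitem{KvE} W.~Koolen and T.~van Erven. Second-order quantile methods for experts and combinatorial games. \emph{COLT}, 2015.
\bibitem{LS} H.~Luo and R.~Schapire. Achieving all with no parameters: AdaNormalHedge. \emph{COLT}, 2015.
\bibitem{MRSB} V.~Muthukumar, M.~Ray, A.~Sahai and P.~Bartlett. Best of many worlds: robust model selection for online supervised learning. arXiv:1805.08562, 2018.
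\bibitem{PR} B.~Peng and A.~Rubinstein. Near optimal memory-regret tradeoff for online learning. \emph{FOCS}, 2023.
\bibitem{PZ} B.~Peng and F.~Zhang. Online prediction in sub-linear space. \emph{SODA}, 2023.
\bibitem{SNL} A.~Sani, G.~Neu and A.~Lazaric. Exploiting easy data in online optimization. \emph{NeurIPS}, 2014.
\bibitem{Shamir} O.~Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. \emph{NeurIPS}, 2014.
\bibitem{SWXZ} V.~Srinivas, D.~Woodruff, Z.~Xu and S.~Zhou. Memory bounds for the experts problem. \emph{STOC}, 2022.
\bibitem{WL} C.-Y.~Wei and H.~Luo. Non-stationary reinforcement learning without prior knowledge: an optimal black-box approach. \emph{COLT}, 2021.
\bibitem{WST} F.~Willems, Y.~Shtarkov and T.~Tjalkens. The context-tree weighting method: basic properties. \emph{IEEE Trans.\ Inf.\ Theory}, 1995.
\bibitem{Zhang} M.~Zhang. Toward optimal switching regret for multi-armed bandits with oblivious adversary. arXiv:2609.13547, 2026.
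\bibitem{ZM} J.~Ziv and N.~Merhav. On context-tree prediction of individual sequences. arXiv:cs/0508127, 2005.
\end{thebibliography}

\appendix

\section{Main proofs for \alg{ContextTreeLadder}$(D)$}\label{app:upper}

In Sections~\ref{sec:one} and~\ref{sec:stack}, the data and the base predictions are fixed, and there are at most $T$ rounds. We may assume that the comparator has finite loss. For $0$--$1$ loss we may also assume that its values lie in $\{0,1\}$, since the loss is affine in each value.

For a node $v$ with value $\theta_v$ and a set $I$ of its rounds, put
\[
r_t=\ell(p_t,Y_t)-\ell(\theta_v,Y_t),\qquad A_I=\sum_{t\in I}r_t,\qquad
V_I=\begin{cases}\sum_{t\in I}r_t^2&\text{for $0$--$1$ loss,}\\0&\text{for logarithmic loss,}\end{cases}
\]
where $p_t$ is the base. When $I$ contains all rounds of $v$, we write $A_v$ (the \emph{advantage}) and $V_v$. The \emph{gain} of a component is the loss of its base minus its own loss.

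\subsection{What a single ladder earns}\label{sec:one}

Let $\delta=8T^2\varepsilon$.

\begin{lemma}\label{lem:safe}
Consider a ladder or a layer of depth $h$, and any set of nodes of depth $h$. The gain on the rounds of these nodes is at least $\frac{u}{2J}C-\delta$, where $C$ is the number of coins earned by entrants carrying these nodes.
\end{lemma}

\begin{proof}
Follow the potential $\ln(1+w)$ of one probe. It starts at $0$ and stays nonnegative. Step~1 raises it by at most $\varepsilon$, and a coin lowers it by at least $\ln2$. For logarithmic loss, step~2 changes it by exactly the probe's gain in that round. For $0$--$1$ loss that gain is $wr/(1+w)$, and the change is $\ln\big(1+\frac{wr}{u(1+w)}\big)$, which is at most the gain divided by $u$.

Hence a probe that earns $k$ coins in $n$ rounds gains at least $u(k\ln2-n\varepsilon)$. By convexity, the gain of a ladder in each round is at least $1/J$ times the total gain of its active probes. At most $J$ probes are active per round, and $u\le8T$.
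\end{proof}

The whole algorithm will have fewer than $T^4$ layers, so the terms $\delta$ always add up to less than $1$.

Next, cut the rounds of $v$ greedily into consecutive intervals called \emph{tokens}. The current interval $I$ is closed as soon as $A_I\ge4\Lambda+4\sqrt{\Lambda V_I}$. An unclosed remainder may be left at the end.

\begin{lemma}\label{lem:token}
For every token $I$ there is a probe type, determined by $\theta_v$ and its coin value $u$, such that $A_I\le7\Lambda u$, $u^2\le4\max\{1,V_I\}$, and every probe of that type on $v$ that runs throughout $I$ earns a coin during $I$.
\end{lemma}

\begin{proof}
For $0$--$1$ loss, take $a=\theta_v$ and let $u$ be the least power of two that is at least $\max\{2,\sqrt{V_I/\Lambda}\}$. Then $V_I\le\Lambda u^2$ and $u\le2\max\{1,\sqrt{V_I/\Lambda}\}$, so
\[
2\Lambda u\le A_I\le4\Lambda+4\sqrt{\Lambda V_I}+1\le7\Lambda u.
\]
Suppose that no coin is earned in $I$. As $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, the weight at the end of $I$ is at least $\varepsilon\exp(A_I/u-V_I/u^2)\ge1$. This is a contradiction.

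For logarithmic loss, $r_t\le\Lambda$ gives $A_I\le5\Lambda$. Every suffix of a token has nonnegative advantage, since every proper prefix has advantage below $4\Lambda$. Suppose that no coin is earned in $I$. From the probe's start or last reset to the end of $I$, the advantage of $\theta_v$ is then at least $4\Lambda$. On these rounds Laplace's rule loses at most $\ln(T+1)\le\Lambda$ more than $\theta_v$. The final weight is at least $\varepsilon e^{3\Lambda}\ge1$, again a contradiction.
\end{proof}

Let $K=C_0\Lambda J^3$ for a large absolute constant $C_0$. For a node $v$ of depth $h$, define
\[
\varphi_v(s)=K\Big(1+\sqrt{V_v}+\min\Big\{\sqrt{T/s},\ \nu+\sqrt{\nu V_v}\Big\}\Big),\qquad \nu=2^h/s .
\]
A bucket containing $v$ is \emph{$s$-light} for $v$ if it has $n\le1+8\nu$ nodes, and the number $o$ of its rounds that do not belong to $v$ is at most $8T/s$.

\begin{lemma}\label{lem:ladder}
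Suppose that $A_v\ge\varphi_v(s)$ and that the bucket is $s$-light for $v$. Then for some setting, the ladder has earnings at least $A_v/K$ with probability at least $1/2$.
\end{lemma}

\begin{proof}
Time is counted in rounds of the bucket.

\emph{Step 1: similar tokens.} The remainder has advantage at most $4\Lambda+4\sqrt{\Lambda V_v}\le A_v/2$. Classify the tokens by $u$ and by the power of two $k$ with $k\le|I|<2k$. There are at most $J^2$ classes. By Lemma~\ref{lem:token}, one class has $Q$ tokens with
\begin{equation}\label{eq:Qu}
Qu\ge\frac{A_v}{14\Lambda J^2},\qquad u^2\le8k,\qquad u\le2+2\sqrt{V_v},\qquad Qu^2\le4(Q+V_v).
\end{equation}
We use the probe type of this class, and from now on ``token'' refers to this class only. We claim that
\[
\text{(i)}\quad Q\ge2000\big(1+\sqrt{o/k}\big)\qquad\text{or}\qquad\text{(ii)}\quad Q\ge2000Jn.
\]
If (i) fails, then $Qu=\Oh(1+\sqrt{V_v}+\sqrt{T/s})$. If (ii) fails, then
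\[
Qu\le2Q+2\sqrt{QV_v}=\Oh(J)\big(1+\sqrt{V_v}+\nu+\sqrt{\nu V_v}\big).
\]
Together these give $Qu=\Oh(J)\varphi_v(s)/K$, which contradicts~\eqref{eq:Qu} when $C_0$ is large.

\emph{Step 2: windows.} We construct $B$ disjoint time intervals, called windows, with $Q/(10J)\le B\le Q$. Each contains, and ends with, one of the first $\lfloor Q/2\rfloor$ tokens. A window is \emph{activated} if exactly one birth occurs in it, and this birth carries $v$ and precedes the final token of the window. Given a bound $L\le T$ on the window lengths, we choose the rate $q\in(\frac1{4L},\frac1{2L}]$, so that $(1-q)^L\ge1/2$. Each window will be activated with probability at least $\pi$, where $B\pi\ge2$.

In case (i), use traffic mode. Group the first $2\lfloor Q/4\rfloor$ tokens into consecutive pairs, and consider the time intervals spanned by the pairs. At least $Q/10$ of them contain at most $10o/Q$ rounds of other nodes. These are the windows, and $L=\min\{T,4k+10o/Q\}$. The first token of a pair offers at least $k$ birth times, so we can take $\pi=k/(8L)$. Then $B\pi\ge\min\{Q/640,\,Q^2k/(1600o)\}\ge2$.

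In case (ii), use uniform mode. For some $m$, at least a $1/J$ fraction of the first $\lfloor Q/2\rfloor$ tokens span between $m$ and $2m$ rounds. Group these into consecutive pairs. The window of a pair is the span of its second token together with the $m$ preceding rounds. It does not begin before the first token does, so the windows are disjoint. Here $B\ge Q/(5J)$, $L=\min\{T,3m\}$, and we can take $\pi=1/(24n)$. Again $B\pi\ge2$.

\emph{Step 3: blocked windows.} The ladder keeps older entrants at higher levels, and an entrant can only be evicted by a younger one. Hence the trajectories of all entrants born after a given time are determined by the random choices made after that time.

Call a window \emph{blocked} if an entrant born after it arrives at some level $j\ge1$ in some round $t$, and fewer than $2^{j+1}$ tokens lie after the window and end by round $t$. This event depends only on the choices made after the window.

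Suppose that a window is activated and not blocked. By Lemma~\ref{lem:token}, its entrant leaves level $0$ by the end of the window. While it survives, it earns a coin in every later token. If it were evicted from level $j\ge1$, it would have earned fewer than $2^{j+1}$ coins in all, and the evicting arrival would block the window. So it is never evicted, and it earns at least $Q/2$ coins.

\emph{Step 4: counting.} Every window ends with a token, so an arrival at level $j$ blocks at most $2^{j+1}$ windows. That arrival was paid for by $2^{j-1}$ coins earned at level $j-1$. If $C$ coins are earned in total, at most $4C$ windows are therefore blocked. Thus $C<B/8$ implies that more than $B/2$ windows are unblocked, and by Step~3 that none of them is activated.

Expose the random choices from the last round to the first. On reaching a window we know whether it is blocked, and it is activated with conditional probability at least $\pi$. It follows that $\Pr[C<B/8]\le(1-\pi)^{B/2}\le1/e$. Otherwise the earnings are at least $uQ/(80J)\ge A_v/K$.
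\end{proof}

\subsection{From ladders to stacks}\label{sec:stack}

A superscript $(i)$ means that the base is the output of layer $i$ of a stack, with $i=0$ for the input.

\begin{lemma}\label{lem:stack}
There is $N=\Ot(1)$ for which \alg{Stack}$(H,M)$ has the following property. Let $U$ be a set of at most $M$ leaves of $f$ with depths in $H$. Let $W$ be empty or, if $H=\{h\}$, any set of at most $M$ nodes of depth $h$ outside $U$. Let $R_i$ be the regret of layer $i$ to $f$ on the rounds outside $W$. Suppose that $E\ge1$ is a number such that, always,
\[
R_i\le E+\sum_{v\in U}A_v^{(i)}\qquad\text{for all }0\le i\le N.
\]
Then with probability at least $1-\varepsilon$, some $i$ satisfies
\begin{equation}\label{eq:stack}
R_N-1\le R_i\le2E+2\sum_{v\in U}\varphi^{(i)}_v(M).
\end{equation}
\end{lemma}

\begin{proof}
Lemma~\ref{lem:safe} gives $R_{i+1}\le R_i+\delta$, so the left inequality holds for all $i$. Condition on the first $i$ layers, and suppose that the right inequality fails at $i$. Let $U'$ be the set of $v\in U$ with $A_v^{(i)}\ge\varphi_v^{(i)}(M)$. Their total advantage $A$ is at least $R_i/2$.

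Fix $v\in U'$. Layer $i+1$ chooses its depth with probability at least $1/(D+1)$. Two distinct nodes then share a bucket with probability $1/(16M)$. By Markov's inequality and a union bound, with probability at least $1/2$ the bucket of $v$ is $M$-light and contains no other node of $U\cup W$. The setting from Lemma~\ref{lem:ladder} is chosen with probability at least $1/(4J^2)$, and the ladder then earns $A_v^{(i)}/K$ with probability at least $1/2$. Say that $v$ \emph{succeeds} if all this happens. Success has probability at least $\pi_0=1/(16(D+1)J^2)$.

The total advantage of the successful leaves lies in $[0,A]$ and has mean at least $\pi_0A$. It is therefore at least $\pi_0A/2$ with probability at least $\pi_0/2$. Successful leaves lie in distinct buckets that avoid $W$. On this event, Lemma~\ref{lem:safe} gives
\[
R_{i+1}\le(1-\kappa)R_i+\delta,\qquad\kappa=\pi_0/(8JK).
\]
Take $N=\lceil16\Lambda/(\pi_0\kappa)\rceil$. By a Chernoff bound, the probability that~\eqref{eq:stack} fails for all $i$ and fewer than $\pi_0N/4$ such contractions occur is at most $\varepsilon$. If it fails for all $i$ and at least that many occur, then $R_0\le\Lambda T$ gives $R_N\le e^{-4\Lambda}\Lambda T+N\delta\le2$. This contradicts its failure at $i=N$.
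\end{proof}

\subsection{Stochastic data and the proof of Theorem~\ref{thm:budget}}

A \emph{predictor} computes $p_t$ from $X_t$, the past data and independent randomness. Let $\sigma(n)=\Lambda$ for logarithmic loss and $\sigma(n)=\sqrt{2\Lambda n}$ for $0$--$1$ loss.

\begin{lemma}\label{lem:mart}
Under a tree source, every predictor satisfies the following.
\begin{enumerate}
\item Let $Z$ be the set of rounds whose context lies in a given set. With probability at least $1-T\varepsilon$, the regret to $g$ on $Z$ is at least $-\sigma(|Z|)$.
\item For $0$--$1$ loss and margin $\gamma$, let $V=\sum_t(p_t-g(X_t))^2$. For $z>0$, with probability at least $1-e^{-z}$ we have $V\le2R_T(g)/\gamma+2z/\gamma^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $r_t$ be the regret in round $t$, and let $\EE_t$ condition on everything before $Y_t$. For logarithmic loss, $\EE_te^{-r_t}\le1$, and Markov's inequality applies. For $0$--$1$ loss, $r_t=\pm b_t$ with $b_t=|p_t-g(X_t)|$, and $\EE_tr_t\ge\gamma b_t$, where $\gamma=0$ is allowed. Hoeffding's lemma gives
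\[
\EE_te^{-\lambda r_t}\le\exp(-\lambda\gamma b_t+\lambda^2b_t^2/2)\qquad(\lambda>0).
\]
Apply Markov's inequality to the resulting supermartingales. For part~1, take a union bound over $\lambda=\sqrt{2\Lambda/n}$ with $n\le T$. For part~2, take $\lambda=\gamma$ and use $b_t\ge b_t^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:budget}]
The argument works for any base independent of the stack. We may assume $S\le T$, since the regret is at most $\Lambda T$. Condition on the data and the base, and apply Lemma~\ref{lem:stack} with all leaves in $U$, $W=\emptyset$ and $E=1$. Put $\nu=2^d/M$ and $V=\sum_vV_v^{(i)}$. By Cauchy--Schwarz, some $i$ satisfies
\[
R_N-1\le R_i\le2+2K\Big(S+\sqrt{SV}+\min\Big\{S\sqrt{T/M},\ S\nu+\sqrt{S\nu V}\Big\}\Big).
\]
Part~1 follows from $V=0$ for logarithmic loss, and from $V\le T$ and $S\le M$ for $0$--$1$ loss.

For part~2, apply Lemma~\ref{lem:mart}(2) with $z=\Lambda$ to every layer, so that $V\le2R_i/\gamma+2\Lambda/\gamma^2$. Solving for $R_i$ gives $\Ot(S/\gamma+S\sqrt{T/M})$ from the first term of the minimum, and $\Ot(S(1+\nu)/\gamma)$ from the second.
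\end{proof}

\subsection{Testing whether more memory is needed}

\begin{lemma}\label{lem:detect}
Fix the data and the base. If at least $s$ nodes of depth $h$ satisfy $A_v\ge\max\{\varphi_v(s),K\tau\}$, then \alg{Test}$(h,s,\tau)$ raises an alarm with probability at least $1-\varepsilon$.
\end{lemma}

\begin{proof}
Fix $s$ such nodes. The events $Gv=b$ have probability $1/s$ and are pairwise independent. A copy's bucket thus contains one of these nodes with probability at least $1-\binom s2s^{-2}\ge1/2$. With probability at least $3/4$, the bucket has at most $8T/s$ rounds and at most $8\cdot2^h/s$ nodes. By Lemma~\ref{lem:ladder}, each copy fires with probability at least $1/8$. Hoeffding's inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem:silent}
Let the data come from a tree source, and let the base be a predictor independent of the test. Fix a set $W$ of at most $s/64$ nodes of depth $h$ and a number $\bar R\ge0$. Suppose that $\tau\ge200J(\bar R/s+\sigma(T/s))$. The probability that the base has regret at most $\bar R$ to $g$ on the rounds outside $W$, and yet \alg{Test}$(h,s,\tau)$ raises an alarm, is at most $T^3\varepsilon$.
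\end{lemma}

\begin{proof}
Earnings never decrease, so it suffices to consider the last round. For a copy with matrix $G$ and each offset $b$, let $Z_b$ be the set of rounds outside $W$ with $GX_t(h)=b$. Let $\rho_b$ be $\sigma(|Z_b|)$ plus the regret of the base on $Z_b$. By Lemma~\ref{lem:mart}(1), outside an event of probability $\Oh(\Lambda T^2\varepsilon)$, the following hold for all copies:
\begin{enumerate}
\item[(a)] $\rho_b\ge0$ for every $b$;
\item[(b)] for the offset $b$ actually drawn, each ladder has regret at least $-\sigma(|Z_b|)$ on $Z_b$.
\end{enumerate}
Condition on the data, the base and the matrices, and suppose that (a) and the bound $\bar R$ hold. By concavity of $\sigma$, the average of $\rho_b$ over $b$ is at most $\bar\rho=\bar R/s+\sigma(T/s)$. Call a copy \emph{exceptional} if its bucket meets $W$ or has $\rho_b>64\bar\rho$. The offsets are independent and uniform, so the copies are exceptional independently, each with probability at most $1/32$. With probability at least $1-\varepsilon$, fewer than $1/16$ of them are exceptional.

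In any other copy, (b) shows that each ladder gains at most $\rho_b\le64\bar\rho$. By Lemma~\ref{lem:safe}, its earnings are at most $2J(64\bar\rho+\delta)<\tau$.
\end{proof}

\subsection{Putting the pieces together: Proof of Theorem~\ref{thm:main}}

For the analysis, let each epoch run on to round $T$ even after its alarm. Each learner has at most $J$ epochs, and $M\le2T$, which gives the running time. Below we invoke the lemmas at most $T^4$ times in total, so all their conclusions hold together with high probability.

\paragraph{Regret on a fixed sequence.}
Condition on the earlier epochs, and apply the lemmas to every initial segment of the current epoch. The round of an alarm costs at most $\Lambda$. It therefore suffices to bound the regret on a segment that contains no alarm. We ignore nodes that are not visited in the segment.

Consider \alg{SizeLearner}, and condition on its base. We may assume $S\le T$. If $S\le M$, the proof of Theorem~\ref{thm:budget} gives $\Ot(\sqrt{ST})$ for both losses. If $S>M$, the tests are present. Their thresholds $\tau_s$ satisfy $\varphi_v(s)\le K(\sqrt{V_v}+\tau_s)$, provided $K_1\ge2$. By Lemma~\ref{lem:detect}, for each $h$ and $s$, fewer than $s$ leaves of depth $h$ have $A_v-K\sqrt{V_v}\ge K\tau_s$. Choosing the power of two $s\in(i/2,i]$, we see that the $i$th largest value of $A_v-K\sqrt{V_v}$ at depth $h$ is at most $2KK_1\sqrt{ST}/i$. Sum over $i$ and $h$, and use $\sum_v\sqrt{V_v}\le\sqrt{ST}$. This gives regret $\Ot(\sqrt{ST})$.

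Now consider \alg{OrderLearner}. Refine $f$ to the complete tree of depth $d$, and condition on the output of the first stack in stage $d$. Let $U$ consist of the $M$ leaves with the largest advantage over this output, or of all leaves if there are at most $M$. If a leaf remains, the tests are present, and $\varphi_v(s)\le K(1+2^d/s)\le KK_12^d/s$. Lemma~\ref{lem:detect} then bounds the $i$th largest advantage by $2KK_12^d/i$ for every $i>M$.

The leaves outside $U$ thus have total advantage $\Ot(2^d)$. By Lemma~\ref{lem:safe}, this total rises by at most $1$ in the second stack. So Lemma~\ref{lem:stack} applies to that stack with $W=\emptyset$ and $E=\Ot(2^d)$. Since $|U|\le\min\{M,2^d\}$,
\begin{equation}\label{eq:price}
\sum_{v\in U}\varphi_v(M)\le K|U|(1+2^d/M)\le2K2^d.
\end{equation}
The regret after stage $d$ is therefore $\Ot(2^d)$. For logarithmic loss, the later stages and \alg{SizeLearner} add at most $1$. This proves part~1.

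\paragraph{Memory under a tree source.}
We show that, for each learner, the first epoch with $M\ge64S$ raises no alarm. Then $M\le128S$ throughout. The epoch uses fresh randomness, so by a union bound we may treat its starting time as fixed. We may also assume that its tests are present.

In \alg{SizeLearner}, the stack has regret at most $\bar R=\Ot(\sqrt{MT})$ to $g$, by the proof of Theorem~\ref{thm:budget}. Also $\sigma(T/s)\le\Lambda\sqrt{T/s}$. Lemma~\ref{lem:silent} with $W=\emptyset$ therefore applies to every test once $K_1=\Ot(1)$ is large enough.

For \alg{OrderLearner}, let $W_h$ be the set of internal nodes of $f^*$ at depth $h$, so that $|W_h|<S$. The rounds outside $W_h$ are those that belong to leaves of depth at most $h$. We claim that the first stack of stage $h$ has regret at most $\bar R_h$ to $f^*$ on these rounds, where
\[
\bar R_{-1}=0,\qquad\bar R_h=2(\bar R_{h-1}+1)+4K2^h+1.
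\]
Indeed, the rounds of the leaves of depth less than $h$ form a union of nodes at depth $h-1$, and also at depth $h$. By induction and Lemma~\ref{lem:safe}, the regret on them is at most $\bar R_{h-1}+1$ throughout stage $h$. Conditionally on the data and the earlier stages, apply Lemma~\ref{lem:stack} with this value of $E$, with $W=W_h$, and with $U$ the leaves of $f^*$ at depth $h$. The calculation in~\eqref{eq:price} proves the claim.

The recursion gives $\bar R_h=\Oh(K(h+1)2^h)$. The tests of stage $h$ have $64|W_h|\le M\le s\le2^h$. Lemma~\ref{lem:silent} applies to all of them once $K_1=\Ot(1)$ is large enough. Neither $\bar R$ nor $\bar R_h$ depends on $K_1$, so the choice is not circular. This proves part~2.

\paragraph{Fast rate under a margin.}
Let $p_t$ be the output of \alg{OrderLearner}. We have shown that its logarithmic regret to $f^*$ is $R^{\log}=\Ot(2^d)$. Let $R'$ be the $0$--$1$ regret to $g$ of its rounded predictions. Let $Z$ be the set of rounds where these differ from $g$, and put $\gamma_t=|2f^*(X_t)-1|\ge\gamma$.

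For $t\in Z$ we have $|p_t-f^*(X_t)|\ge\gamma_t/2$, so the Hellinger affinity of the two Bernoulli laws is at most $1-\gamma_t^2/8$. Moreover, the increment of $R'$ is $\pm1$ with conditional mean $\gamma_t$ for $t\in Z$, and is $0$ otherwise. Using Hoeffding's lemma for the second expression, we find that
\[
\exp\Big(-\tfrac12R^{\log}+\tfrac18\sum_{t\in Z}\gamma_t^2\Big)\qquad\text{and}\qquad\exp\Big(\gamma R'-\tfrac32\sum_{t\in Z}\gamma_t^2\Big)
\]
both have expectation at most $1$. With probability at least $1-2\varepsilon$, this gives $R'\le(6R^{\log}+13\Lambda)/\gamma$. \alg{SizeLearner} adds at most $1$.

Finally, apply Lemma~\ref{lem:mart}(2) with $z=2^d+\Lambda$ to each of the $2^{2^d}$ Boolean experts of order $d$. With probability at least $1-\varepsilon$, none of them beats $g$ by more than $(2^d+\Lambda)/\gamma$. This proves part~3.\qed

\section{Lower bounds}

\subsection{Proof of Theorem~\ref{thm:lower}}

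Let $n=2^h$ be the largest power of two not exceeding $\min\{2^d,\gamma\sqrt{TM},\gamma^2T\}$, and let $s=\lfloor S/(4J)\rfloor$. Then $n>S/2$ and $1\le s\le n/2$. The contexts are i.i.d., with the last $h$ bits uniform and the others zero. We identify them with $[n]$.

For $A\subseteq[n]$, the source $P_A$ has bias $(1+\gamma)/2$ on $A$ and $(1-\gamma)/2$ elsewhere. If $|A|\le s$, it has at most $sh+1\le S$ leaves. We draw $|A|$ uniformly from $\{s-1,s\}$, and then draw $A$ uniformly. By averaging, we may assume that the learner is deterministic. Put
\[
m=\Big\lfloor\frac1{2304\gamma^2\ln T}\Big\rfloor,\qquad B=\max\Big\{1,\Big\lfloor\frac n{32M}\Big\rfloor\Big\},\qquad T_0=\min\{T,Bmn/2\}.
\]
For small $c$ we have $m\ge18\ln T$.

\begin{lemma}\label{lem:tv}
Fix $t\le T_0$ and a set $A$ of size $s-1$. On average over $j\notin A$, the laws of the state before round $t$ under $P_A$ and $P_{A\cup\{j\}}$ are within total variation distance $1/2$.
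\end{lemma}

\begin{proof}
Cut the first $t-1$ rounds into at most $B$ blocks of length at most $mn/2$. By a Chernoff bound, except with probability $nTe^{-m/6}\le1/T$, no context occurs more than $m$ times in a block. Condition on such a sequence of contexts. Let $\xi_b$ be the state after block $b$, and let $Y_{j,b}$ be the vector of outcomes of context $j$ in block $b$.

Let $\mu_0$ and $\mu_1$ be the laws of $Y_{j,b}$ under the low and the high bias. Let $\mathcal G$ be the set of vectors $y$ with $|\sum_i(2y_i-1)|\le1/(12\gamma)$. On $\mathcal G$, the ratio $\mu_1/\mu_0$ lies in $[e^{-1/4},e^{1/4}]$. By symmetry and Hoeffding's inequality, $\mu_0(\mathcal G)=\mu_1(\mathcal G)\ge1-2T^{-2}$. So the measure $\tilde\mu$ that equals $\mu_1$ on $\mathcal G$ and $\mu_0$ elsewhere is a probability measure. Replacing $\mu_1$ by $\tilde\mu$ for context $j$ in all blocks turns $P_{A\cup\{j\}}$ into a law $\tilde P_j$ within distance $2/T$.

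If $n<32M$, there is at most one block, and $P_A$ and $\tilde P_j$ are within distance $(e^{1/4}-1)/2<1/4$. Otherwise, condition on $\xi_{b-1}$. The likelihood ratio of $\xi_b$ under $\tilde P_j$ and $P_A$ is
\[
\lambda=\EE_A\big[(\tilde\mu/\mu_0)(Y_{j,b})\mid\xi_{b-1},\xi_b\big].
\]
It has mean $1$ and is at least $e^{-1/4}$. The range of $\tilde\mu/\mu_0$ has length less than $1$, so $|\lambda-1|$ is at most the total variation distance between the posterior and the prior of $Y_{j,b}$. By Pinsker's inequality,
\[
\EE_A[-\ln\lambda]=\EE_A[\lambda-1-\ln\lambda]\le\EE_A(\lambda-1)^2\le\tfrac12I_A(Y_{j,b};\xi_b\mid\xi_{b-1}).
\]
Given $\xi_{b-1}$, the vectors $Y_{j,b}$ are independent across $j$. These mutual informations therefore sum over $j$ to at most $M\ln2$. By the chain rule, the relative entropy between the laws of $(\xi_b)_b$ under $P_A$ and $\tilde P_j$ is on average at most $BM/n\le1/32$. The average total variation distance is then at most $1/8$.

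In both cases the total is at most $1/4+3/T\le1/2$.
\end{proof}

Say that the learner \emph{errs} if its rounded prediction differs from the more likely outcome. Let $e_t(A,j)$ be the probability under $P_A$ that it errs in round $t$, given $X_t=j$. The context $X_t$ is independent of the state. Lemma~\ref{lem:tv} thus shows that $e_t(A,j)+e_t(A\cup\{j\},j)\ge1/2$ on average over $|A|=s-1$ and $j\notin A$. Since $n-s+1\ge s$, the learner errs with probability at least $s/(4n)$ under our prior, in each round $t\le T_0$.

The choice of $n$ gives $T/n\ge\gamma^{-2}\max\{1,n/M\}$. Also $1+\min\{z,z^2\}\ge(1+z)/2$ for $z=\gamma\sqrt{T/M}$. The expected number of errors is therefore at least
\[
\frac{sT_0}{4n}=\Omega\Big(\frac{s(1+n/M)}{\gamma^2J}\Big)=\Omega\Big(\frac{\Phi}{\gamma J^2}\Big).
\]
Every round has nonnegative conditional expected regret. In a round with an error, it is at least $\gamma/2$ for $0$--$1$ loss and at least $\gamma^2/2$ for logarithmic loss.\qed

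\subsection{Proof of Corollary~\ref{cor:ctw}}

Take the construction above with horizon $\lfloor T/J^2\rfloor$, leaf bound $\lfloor S/J^2\rfloor$, memory $2M$, depth bound $J$ and $\gamma=c/J$. Encode each example as a \emph{frame} of $h+1$ words, which carry the $h$ context bits and then the outcome. Word $i$, carrying the bit $z$, is
\[
1\,1\,0\,b_1\,0\,b_2\cdots0\,b_k\,0\,z\,0,
\]
where $b_1\cdots b_k$ is the binary expansion of $i\in\{0,\dots,h\}$ and $k=\lceil\log_2(h+1)\rceil$. A frame has length at most $J^2$. The initial context is the end of a fixed string of frames.

The pattern $11$ occurs only at the start of a word, so the last $2(2k+5)$ symbols determine the position in the frame. For $A=\emptyset$, the encoded sequence is therefore a tree source with $\Oh(J^4)$ leaves. Each element of $A$ adds one path of length at most $J^2$, and the total is at most $S$.

A learner for the encoded sequence yields a learner for the examples with $M+D\le2M$ bits, which simulates the frames and stores the last $D$ symbols. Theorem~\ref{thm:lower} bounds the expected regret at the outcome positions from below. At all other positions the expected regret is nonnegative.\qed

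\subsection{Proof of Theorem~\ref{thm:det}}

Let $n$ be the least power of two with $n\ge512M$, and use $n$ contexts as before. Present them in $B=\lfloor T/n\rfloor$ sweeps, each context once per sweep. Here gains are measured against the constant prediction $1/2$.

Fix the state at the start of a sweep, and let the outcomes $y\in\{0,1\}^n$ be uniform. For $0$--$1$ loss, the learner's gain in the sweep has mean $0$ and is at least $-n/2$. For logarithmic loss, its exponential has mean $1$. In either case, Markov's inequality shows that the gain is at most $1/8$ with probability at least $1/(5n)$. Hence there is a set $F\subseteq\{0,1\}^n$ of density at least $2^{-M}/(5n)$ whose members all give gain at most $1/8$ and all lead to the same state. Continuing from that state defines $F_1,\dots,F_B$. For any choice of $y^b\in F_b$, the learner gains at most $B/8$.

For uniform $z\in\{0,1\}^n$, the bounded differences inequality shows that the Hamming distance satisfies
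\[
\EE\,\mathrm{dist}(z,F_b)\le\sqrt{\tfrac n2\big(M\ln2+\ln(5n)\big)}\le n/8.
\]
Choose $z$ and $y^b\in F_b$ with total distance at most $Bn/8$. Let $s=\lfloor S/(4J)\rfloor$. The $s$ contexts with the fewest disagreements with $z$ have at most $sB/8$ disagreements in total.

Let $f$ give probability $7/8$ to $z_j$ on each of these contexts $j$, and predict $1/2$ elsewhere. It has at most $S$ leaves. Its average gain on those $sB$ rounds is at least $\frac38\cdot\frac34$ for $0$--$1$ loss, and at least $\frac78\ln\frac74+\frac18\ln\frac14$ for logarithmic loss. Both exceed $1/4$. In the last $T-Bn$ rounds, present some other context, with outcomes on which the learner gains nothing. Then
\[
R_T(f)\ge sB/4-B/8\ge sB/8=\Omega\big(ST/(MJ)\big).
\]
This completes the proof.\qed

\end{document}
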